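\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bm}{{\bf m}}
\newcommand{\br}{{\bf r}}
\newcommand{\cst}{c_{\rm st}}

\begin{document}

\title{\LARGE \bf Bounding the Cooperative Learning of a Task\\ When Some Agents Withhold Their Expertise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the cooperative learning model of De Pasquale and Valcher, a team of non-stubborn agents always attains the proficiency of its best member. We study how much of this conclusion survives when $k$ agents display arbitrary levels between zero and that proficiency, while the others, $h$ top experts and at least one learner, follow the model with a common perception coefficient $\lambda$. If the $k$ agents are merely stubborn, the sharp guarantee is the fraction $2/(1+\sqrt{1+k/h})$ of the top level. For arbitrary displays we find an explicit and strictly smaller constant. It is guaranteed in every sufficiently large team and, under a divisibility condition, it is attained when the $k$ agents take turns at showing full expertise. For $0<\lambda<1$, the duty cycle defining this constant is a devil's staircase in $k/h$, and the best guarantee is asymptotic to $(h/k)\ln(k/h)/|\ln(1-\lambda)|$ as $k/h\to\infty$, whatever the team size. Exchanging the order of the model's two updates restores the square-root guarantee against arbitrary displays.
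\end{abstract}

\section{Introduction}

A team benefits from the knowledge of its members only if they can tell who is worth learning from. This idea is central to the theory of Transactive Memory Systems \cite{Wegner}, and it has led to dynamical models in which mutual appraisals adapt to observed performance \cite{Askarisichani,Mei}. Observed performance, however, need not coincide with ability. People may be absent or distracted, and they sometimes conceal what they know \cite{Connelly}.

In De Pasquale and Valcher \cite{DPV}, expertise evolves together with the appraisals. Each agent moves its appraisals towards the relative expertise of its team mates, and improves whenever it lies below the average that it perceives. If no agent is stubborn, everybody converges to the highest initial expertise \cite[Theorem 7]{DPV}. Teams made entirely of stubborn agents are also analyzed there. Two issues are left open: teams in which only some agents are stubborn, and the assumption that true expertise is visible to all.

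In this work we determine how far that convergence theorem extends when $k$ agents do not follow the rule. They may be stubborn, or they may show a different part of their expertise every day. The other agents, $h$ of whom have the top level $1$, obey the model with a common perception coefficient $\lambda$. Set $\kappa=k/h$. Stubborn agents can hold the team at a level of order $\kappa^{-1/2}$, and no lower. Experts who perform in rotation do much more damage: for fixed $\lambda<1$ they can hold it at order $(\ln\kappa)/\kappa$. Our main result, Theorem \ref{main}, gives the worst case exactly when the team is large enough and a divisibility condition holds, and up to an explicit error for every team size. Theorem \ref{repair} shows that the additional damage disappears if appraisals are updated before learning takes place.

Misbehaving agents have been widely studied in consensus problems. In LeBlanc et al. \cite{LeBlanc} they are neutralized by discarding extreme values, and in Ayd{\i}n et al. \cite{Aydin} intermittent attackers are detected from side information. In Etesami et al. \cite{Etesami} optimal policies are studied for one malicious expert facing a multiplicative weights rule. The idea of alternating good and bad behavior to exploit a fading reputation is known as the on-off attack, see Sun et al. \cite{Sun}. We are not aware of worst-case guarantees of this kind for the model of \cite{DPV}.

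The closest mathematical results concern one-dimensional lattice gases with convex repulsion. Their ground states are evenly spaced (Hubbard \cite{Hubbard}; see Hajek \cite{Hajek} for a queueing counterpart), and their density is a complete devil's staircase in the chemical potential (Bak and Bruinsma \cite{BB}, Aubry \cite{Aubry}; see also \cite{EKM}). The function $E_\lambda$ below is the ground-state energy of such a gas. Its staircase structure, and the device of counting pairs in windows, belong to that theory. The new difficulty is that appraisals are normalized by the total displayed expertise. This quantity couples the misbehaving agents, and they can vary it from day to day. Our main step, Lemma \ref{decomp} with Proposition \ref{exact}, shows that in a large team this freedom cannot push the learners below the ground-state value.

{\bf Notation}. We write $(u)_+=\max\{u,0\}$ and adopt the convention $0^0=1$. The symbol ${\bf 1}$ denotes an all-ones vector, and $\|\cdot\|_1$, $\|\cdot\|_2$ are the usual norms. A vector is {\em stochastic} if it is nonnegative and its entries sum to one. For $\lambda\in(0,1]$ we set
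$$\beta:=1-\lambda,\qquad J_d:=\lambda\beta^{d-1},\quad d\ge1,$$
so that $\sum_dJ_d=1$ and $\sum_d dJ_d=1/\lambda$. For $u\ge0$ we set
$$b(u):=\sum_{r=1}^\infty(u-r)_+ .$$
The function $b$ is convex, equals $u(u-1)/2$ at the integers, and is affine between consecutive integers. Its left and right derivatives at $u>0$ are $\lceil u\rceil-1$ and $\lfloor u\rfloor$.

\section{The Cooperative Learning Model with Irregular Agents}

The team has $N$ agents, and $y_j(t)$ is the expertise that agent $j$ displays on day $t$. The agents in a set $\mathcal R$ are {\em regular}. Each $i\in\mathcal R$ holds a vector of appraisals $\bm_i(t)\in\mathbb R^N$ and obeys the equations of \cite{DPV}:
\begin{align}
\bm_i(t+1)&=(1-\lambda)\bm_i(t)+\lambda\frac{\by(t)}{\|\by(t)\|_1},\label{m}\\
y_i(t+1)&=y_i(t)+\ell_i\big(\bm_i(t)^\top\by(t)-y_i(t)\big)_+ .\label{y}
\end{align}
The remaining $k\ge1$ agents are {\em irregular}. Their entries of $\by(t)$ form a vector $\bx(t)\in[0,1]^k$, on which no other condition is imposed. For instance, they may be top experts who decide every day how well to perform.

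\textbf{Assumption 1} [{\it Initial conditions}]. The regular agents consist of $h\ge1$ {\em experts}, with $y_i(0)=1$, and $N-h-k\ge1$ {\em learners}, with $y_i(0)\in(0,1]$. Every $\bm_i(0)$ is stochastic.

\textbf{Assumption 2} [{\it Regular agents are not stubborn}]. The perception coefficient $\lambda$ and the learning coefficients $\ell_i$ belong to $(0,1]$.
\smallskip

Both assumptions hold throughout the paper. The equations are invariant under a rescaling of $\by$, so taking $1$ as the top level is only a normalization.

By induction, each $\bm_i(t)$ is stochastic, each regular $y_i(t)$ is nondecreasing and at most $1$, and $1\le\|\by(t)\|_1\le N$. Hence the limits $\bar y_i$, $i\in\mathcal R$, exist. We set $\kappa:=k/h$ and
\begin{align*}
c&:=\min_{i\in\mathcal R}\bar y_i, & B&:=\sum_{i\in\mathcal R}\bar y_i,\\
a(t)&:=\|\bx(t)\|_1, & S(t)&:=B+a(t).
\end{align*}
Our object of study is the {\em best possible guarantee}
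$$V=V(N,h,k,\lambda):=\inf c,$$
where the infimum is over all initial conditions, learning coefficients and sequences $\bx(\cdot)$. Without irregular agents it would equal $1$, by \cite[Theorem 7]{DPV}.

The next lemma states what the irregular agents must achieve in order to stop the learning at level $c$.

\begin{lemma}\label{reduction}
The sequence
$$D(t):=\sum_{d=1}^tJ_d\frac{h(1-c)-c\,a(t-d)+\bx(t-d)^\top\bx(t)}{S(t-d)}$$
satisfies $\limsup_{t\to\infty}D(t)\le0$.
\end{lemma}

\begin{proof}
Choose $i\in\mathcal R$ with $\bar y_i=c$. The increments in \eqref{y} tend to zero and $\ell_i>0$, so
\begin{equation}\label{stop}
\limsup_{t\to\infty}\bm_i(t)^\top(\by(t)-c{\bf 1})\le0.
\end{equation}
By \eqref{m}, the quantity in \eqref{stop} differs by at most $\beta^t$ from
$$\sum_{d=1}^tJ_d\frac{\by(t-d)^\top(\by(t)-c{\bf 1})}{\|\by(t-d)\|_1}.$$
Replace every regular entry in this sum by its limit. All denominators are at least $1$. Hence the $d$-th term changes by at most a constant times $J_d\,\varepsilon(t-d)$, where $\varepsilon(s):=\max_{j\in\mathcal R}(\bar y_j-y_j(s))$ decreases to zero. The total change therefore tends to zero. The denominators become $S(t-d)$, and the regular agents contribute $\sum_{j\in\mathcal R}\bar y_j(\bar y_j-c)\ge h(1-c)$ to each numerator.
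\end{proof}

\section{Asymptotic expertise when the irregular agents are stubborn}

A stubborn agent, in the sense of \cite{DPV}, obeys \eqref{y} with constant appraisals. Its expertise is monotone and hence converges. For the mixed teams left open in \cite{DPV}, the worst case is therefore easy to identify. Define
$$\cst(\kappa):=\frac{2}{1+\sqrt{1+\kappa}},$$
the positive root of $\kappa u^2/4=1-u$.

\begin{proposition}\label{stubborn}
If $\bx(t)$ converges, in particular if all irregular agents are stubborn, then $c\ge\cst(\kappa)$. For every $N,h,k,\lambda$, equality holds for some team whose irregular agents are stubborn.
\end{proposition}

\begin{proof}
If $\bx(t)\to\bar\bx$, Lemma \ref{reduction} gives
\begin{equation}\label{static}
h(1-c)\le\sum_j\bar x_j(c-\bar x_j)\le kc^2/4,
\end{equation}
so $c\ge\cst$. Conversely, let the learners start at $\cst$. Let each stubborn agent start at $\cst/2$ and put all its appraisal on itself, and let $\bm_i(0)=\by(0)/\|\by(0)\|_1$ for $i\in\mathcal R$. Every regular agent then perceives the average $\cst$, so this is an equilibrium.
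\end{proof}

\section{Asymptotic expertise when the irregular agents are arbitrary}

By \eqref{static}, agents who always display $0$, or always display $1$, do not prevent full learning. We now show that alternating between these two values can do more harm than any constant display. For $\rho\in[0,1]$ define
\begin{align}
E_\lambda(\rho)&:=\lambda^3\sum_{n\ge2}\beta^{n-2}\,b(n\rho),\label{E}\\
\Phi(\rho)&:=\frac{1+\kappa E_\lambda(\rho)}{1+\kappa\rho},\qquad
c_\lambda(\kappa):=\min_{\rho\in[0,1]}\Phi(\rho).\label{cl}
\end{align}
Lemma \ref{basic} in the Appendix shows that $0<\Phi\le1$, that every minimizer lies in $(0,1)$, and that $c_\lambda(\kappa)<\cst(\kappa)$. We write $c^*=c_\lambda(\kappa)$ and let $\rho^*$ be a minimizer.

The function $E_\lambda$ enters through the correlation between present and future displays,
$$F(s):=\sum_{d\ge1}J_d\,\bx(s)^\top\bx(s+d).$$
To analyze it, we count pairs of days in windows of length $n$:
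\begin{align*}
P_n(s)&:=\sum_{s\le t<t'<s+n}\bx(t)^\top\bx(t'),\\
P(s)&:=\lambda^2\sum_{n\ge2}\beta^{n-2}P_n(s).
\end{align*}
We have $P_1=0$ and
$$P_n(s)-P_{n-1}(s+1)=\sum_{d=1}^{n-1}\bx(s)^\top\bx(s+d).$$
Since $\lambda^2\sum_{n>d}\beta^{n-2}=J_d$, it follows that
\begin{equation}\label{FP}
F(s)=P(s)-\beta P(s+1).
\end{equation}

We begin with the construction. Label the irregular agents by the residues modulo $k$, and fix $p\in\{0,\dots,k\}$. In the {\em $p$-rota}, agents $tp,tp+1,\dots,tp+p-1$ display $1$ on day $t\in\mathbb Z$, and the others display $0$. We call $p/k$ its {\em duty cycle}. An agent thus earns its reputation on its turn, and spends it on the days when it has nothing to teach.

\begin{proposition}\label{rota}
Let the irregular agents follow the $p$-rota, and set $\phi:=\Phi(p/k)$. Then:
\begin{itemize}
\item[i)] $c\ge\phi$ for all initial conditions;
\item[ii)] for suitable initial conditions, every learner stays at level $\phi$ forever;
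\item[iii)] if $\bm_i(0)={\bf 1}/N$ and $y_i(0)\le\phi$ for all learners, then every learner satisfies
$$\bar y_i\le\phi+\frac{3(h+k)}{\lambda\|\by(0)\|_1}.$$
\end{itemize}
\end{proposition}

\begin{proof}
By cyclic symmetry, $K_d:=\bx(t)^\top\bx(t+d)$ does not depend on $t$. In $n$ consecutive days there are $np$ turns, and each agent has $\lfloor np/k\rfloor$ or $\lceil np/k\rceil$ of them. As $b$ is affine between these integers, $P_n(s)=k\,b(np/k)$. By \eqref{FP},
\begin{equation}\label{rotaF}
\sum_{d\ge1}J_dK_d=kE_\lambda(p/k)=\phi(h+p)-h.
\end{equation}

i) By \eqref{rotaF}, $D(t)$ converges to $(\phi-c)(h+p)/(B+p)$. Now apply Lemma \ref{reduction}.

ii) For $t\in\mathbb Z$, let $\hat\by(t)$ have entries $1$ for the experts, $\phi$ for the $n_0:=N-h-k$ learners, and $\bx(t)$ for the irregular agents. Its $1$-norm is the constant $\hat S=h+n_0\phi+p$. The stochastic vectors $\hat\bm(t):=\sum_{d\ge1}J_d\hat\by(t-d)/\hat S$ satisfy \eqref{m}. By \eqref{rotaF},
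$$\hat\bm(t)^\top\hat\by(t)=\frac{\phi(h+p)+n_0\phi^2}{\hat S}=\phi .$$
Hence $\bm_i(t)=\hat\bm(t)$, $\by(t)=\hat\by(t)$ is a trajectory.

iii) Let $Y(t)$ be the maximum of $\phi$ and of the learners' levels on day $t$. Set $w(t):=1/\|\by(t)\|_1$ for $t\ge0$ and $w(t):=0$ for $t<0$. Since $w$ is nonincreasing for $t\ge0$, its total variation is at most $2w(0)$. The numbers $\delta_d:=h+K_d-\phi(h+p)$ satisfy $|\delta_d|\le h+k$ and, by \eqref{rotaF}, $\sum_dJ_d\delta_d=0$.

Fix a learner $i$. Solving \eqref{m} and discarding the nonpositive contributions of the learners, we obtain
\begin{align*}
&\bm_i(t)^\top\by(t)-Y(t)\\
&\quad\le\beta^t\frac{h+k}{N}+\sum_{d\ge1}J_d\,\delta_d\,w(t-d)\\
&\quad\le(h+k)\Big[\beta^tw(0)+\sum_{d\ge1}J_d|w(t-d)-w(t)|\Big].
\end{align*}
By \eqref{y}, the last expression bounds $Y(t+1)-Y(t)$. Since $\sum_t|w(t-d)-w(t)|\le2d\,w(0)$, its sum over $t\ge0$ is at most $3(h+k)w(0)/\lambda$. Finally, $Y(0)=\phi$.
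\end{proof}

Part iii) shows that the construction does not depend on finely tuned initial data. A large group of unprejudiced learners, starting below $\phi$ at levels bounded away from zero, ends within $O(1/N)$ of $\phi$.

We turn to the converse. The following lemma writes the relevant quantity as a nonnegative combination of increments of $a$, plus a remainder with a useful sign structure.

\begin{lemma}\label{decomp}
There are numbers $\mu_i\ge0$, with $\sum_i i\mu_i<\infty$, having the following property. For every sequence $\bx(\cdot)$ there is a bounded sequence $Z(s)\ge0$ such that
$$X(s):=h(1-c^*)-c^*a(s)+F(s)$$
satisfies
\begin{equation}\label{key}
X(s)=\sum_{i\ge1}\mu_i\big(a(s+i)-a(s)\big)+Z(s)-\beta Z(s+1).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{cl}, $E_\lambda(\rho)\ge c^*\rho-(1-c^*)/\kappa$ on $[0,1]$, with equality at the interior point $\rho^*$. So $c^*$ lies between the one-sided derivatives of $E_\lambda$ at $\rho^*$. These can be computed term by term, because $\rho\mapsto b(n\rho)$ is $n^2$-Lipschitz on $[0,1]$. Hence there is $\vartheta\in[0,1]$ such that the numbers
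\begin{align*}
f_n&:=\vartheta(\lceil n\rho^*\rceil-1)+(1-\vartheta)\lfloor n\rho^*\rfloor,\\
g_n&:=f_n\,n\rho^*-b(n\rho^*)
\end{align*}
satisfy
\begin{equation}\label{mult}
\lambda^3\sum_{n\ge2}\beta^{n-2}nf_n=c^*,\quad
\lambda^3\sum_{n\ge2}\beta^{n-2}g_n=\frac{1-c^*}{\kappa}.
\end{equation}
The second identity follows from the first one and from the equality at $\rho^*$. The sequence $f_n$ is nondecreasing, with $f_1=0$ and $f_n\le n$.

By convexity, $b(u)\ge f_nu-g_n$ for all $u\ge0$. Applying Lemma \ref{pairs} in the Appendix to each irregular agent, we get
$$P_n(s)\ge f_n\sum_{i=0}^{n-1}a(s+i)-kg_n .$$
Multiply by $\lambda^2\beta^{n-2}$ and sum over $n\ge2$. By \eqref{mult},
$$Z(s):=P(s)-\sum_{i\ge0}\nu_i\,a(s+i)+\frac{h(1-c^*)}{\lambda}\ \ge\ 0,$$
where
$$\nu_i:=\lambda^2\sum_{n\ge\max\{2,i+1\}}\beta^{n-2}f_n,\qquad \sum_{i\ge0}\nu_i=\frac{c^*}{\lambda}.$$
The sequence $Z$ is bounded, since $P_n\le kn^2$ and $a\le k$.

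Set $\mu_0:=\nu_0$ and, for $i\ge1$,
$$\mu_i:=\nu_i-\beta\nu_{i-1}=\lambda^2\sum_{n\ge i+1}\beta^{n-2}(f_n-f_{n-1})\ge0.$$
These numbers decay geometrically, and $\sum_{i\ge0}\mu_i=c^*$. Identity \eqref{FP} becomes
$$F(s)=\sum_{i\ge0}\mu_ia(s+i)-h(1-c^*)+Z(s)-\beta Z(s+1),$$
which is \eqref{key}.
\end{proof}

\begin{proposition}\label{exact}
Suppose that
\begin{equation}\label{large}
k\le\lambda\max\{h+k,\ (N-k)\,c_\lambda(\kappa)\}.
\end{equation}
Then $c\ge c_\lambda(\kappa)$ for all initial conditions and all sequences $\bx(\cdot)$.
\end{proposition}

\begin{proof}
Sum $D(t)$ over $t<T$ and collect the terms with the same $s=t-d$. Adding the missing terms, those with $s<T\le s+d$, changes the sum by an amount bounded in $T$. Lemma \ref{reduction} thus gives
\begin{equation}\label{avg}
\limsup_{T\to\infty}\frac1T\sum_{s<T}\frac{h(1-c)-c\,a(s)+F(s)}{S(s)}\le0.
\end{equation}

We first show that $B+k\ge(N-k)c^*$. Set $c':=c(B+k)/B\ge c$. Since $B\le S(s)\le B+k$, the summand in \eqref{avg} is at least
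\begin{align*}
&\frac{h(1-c')-c'a(s)+F(s)}{B+k}\\
&\qquad=\frac{X(s)+(c^*-c')(h+a(s))}{B+k}.
\end{align*}
By \eqref{key}, the partial sums of $X$ are bounded below, so $c'<c^*$ would contradict \eqref{avg}. As $B\ge(N-k)c$, we obtain $c^*\le c'\le(B+k)/(N-k)$, as claimed.

Since also $B\ge h$, condition \eqref{large} yields $k\le\lambda(B+k)$. Therefore
\begin{equation}\label{slow}
\beta S(s)\le\beta(B+k)\le B\le S(s-1),\qquad s\ge1.
\end{equation}
Now divide \eqref{key} by $S(s)$ and sum over $s<T$. The increments of $a$ are those of $S$, so the result is
\begin{align*}
\sum_{s<T}\frac{X(s)}{S(s)}
={}&\sum_{i\ge1}\mu_i\sum_{s<T}\Big(\frac{S(s+i)}{S(s)}-1\Big)\\
&+\sum_{s=1}^{T-1}Z(s)\Big(\frac1{S(s)}-\frac{\beta}{S(s-1)}\Big)\\
&+\frac{Z(0)}{S(0)}-\frac{\beta Z(T)}{S(T-1)}.
\end{align*}
By Lemma \ref{ratios} in the Appendix, the first line is at least $-\ln(1+k/B)\sum_i i\mu_i$. The second line is nonnegative by \eqref{slow}, and the third is bounded. Hence the left-hand side is bounded below, uniformly in $T$.

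The numerator in \eqref{avg} equals $X(s)+(c^*-c)(h+a(s))$. If $c<c^*$, the left-hand side of \eqref{avg} would therefore be at least $(c^*-c)h/(B+k)>0$, a contradiction.
\end{proof}

Condition \eqref{large} holds for every $N$ when $\lambda\ge k/(h+k)$, and for all large $N$ otherwise. When it fails, a different argument gives a slightly weaker bound. For $\lambda<1$ define
$$R(g):=\frac{\lambda\beta^{g-1}}{1-\beta^g},\qquad g>0,$$
a decreasing bijection of $(0,\infty)$ onto itself. The first equality in \eqref{rotaF}, applied to the $1$-rota of $q$ agents, gives $qE_\lambda(1/q)=\sum_{r\ge1}J_{rq}=R(q)$. Hence
\begin{equation}\label{unit}
\Phi(1/q)=\frac{q+\kappa R(q)}{q+\kappa},\qquad q=1,2,\dots
\end{equation}

\begin{proposition}\label{universal}
For every $N$, all initial conditions and all sequences $\bx(\cdot)$, we have $c\ge c_\lambda(\kappa)-1/(1+\kappa)$.
\end{proposition}

\begin{proof}
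The case $\lambda=1$ is covered by Proposition \ref{exact}, so let $\lambda<1$. For each irregular agent $j$ define
$$u_j(0):=1,\qquad u_j(t+1):=\beta u_j(t)+\lambda x_j(t)/S(t),$$
and $z_j(t):=S(t)u_j(t)$. Then $0<u_j(t)\le1$. Substituting $a=S-B$ in the definition of $D$, we find
\begin{align*}
S(t)D(t)={}&\big(h(1-c)+cB\big)\sum_{d=1}^tJ_d\frac{S(t)}{S(t-d)}\\
&-cB-\sum_jx_j(t)\big(c-z_j(t)\big)+o(1).
\end{align*}
By Lemma \ref{ratios}, the average over $t<T$ of the sum over $d$ is at least $1-o(1)$. Since $S$ is positive and bounded, Lemma \ref{reduction} implies
\begin{equation}\label{gain}
h(1-c)\le\frac1T\sum_j\sum_{t<T}x_j(t)\big(c-z_j(t)\big)+o(1).
\end{equation}

Define $G_j(t)>0$ by $z_j(t)=R(G_j(t))$. Equivalently, $1+\lambda/(\beta z_j(t))=\beta^{-G_j(t)}$. As $x_j(t)\in[0,1]$, convexity of the exponential gives
$$\frac{u_j(t+1)}{\beta u_j(t)}=1+x_j(t)\big(\beta^{-G_j(t)}-1\big)\ge\beta^{-x_j(t)G_j(t)}.$$
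Multiplying over $t<T$ and using $u_j(T)\le1$, we get
\begin{equation}\label{budget}
\sum_{t<T}x_j(t)G_j(t)\le T.
\end{equation}

The function $(c-R(g))/g$ tends to $-\infty$ as $g\to0$, and to $0$ from above as $g\to\infty$. So it attains a positive maximum $\gamma$ at some $g>0$. Then $c-z_j(t)\le\gamma G_j(t)$, and \eqref{gain}--\eqref{budget} yield $h(1-c)\le k\gamma$. This rearranges to
$$c\ge\frac{g+\kappa R(g)}{g+\kappa}.$$
Take $q=\lceil g\rceil$ in \eqref{unit}. Since $R$ is decreasing and $q\ge\max\{g,1\}$,
$$c^*\le\frac{g+1+\kappa R(g)}{q+\kappa}\le c+\frac1{1+\kappa}.$$
\end{proof}

We can now combine the construction with the two lower bounds.

\begin{theorem}\label{main}
Under Assumptions 1 and 2, let $\kappa=k/h$, let $c^*=c_\lambda(\kappa)$ be given by \eqref{E}--\eqref{cl}, and let $\rho^*$ be a minimizer in \eqref{cl}.
\begin{itemize}
\item[i)] If \eqref{large} holds, then $V\ge c^*$. If in addition $k\rho^*$ is an integer, then
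$$V=c_\lambda(k/h),$$
and the value is attained by the rota with duty cycle $\rho^*$.
\item[ii)] For every team size,
$$c^*-\frac1{1+\kappa}\ \le\ V\ \le\ c^*+\frac{2(c^*)^2}{h}.$$
\item[iii)] For fixed $\lambda\in(0,1)$ and $\kappa\to\infty$, uniformly in $N$ and $h$,
$$V=\frac1\kappa\Big(\frac{\ln\kappa}{|\ln(1-\lambda)|}+O(1)\Big).$$
\item[iv)] If $\lambda=1$ and $k$ is even, then $V=2h/(2h+k)$ for every team size.
\end{itemize}
\end{theorem}

\begin{proof}
Part i) follows from Propositions \ref{rota} and \ref{exact}.

The lower bound in ii) is Proposition \ref{universal}. For the upper bound take $p=\lfloor k\rho^*\rfloor$. As $E_\lambda$ is nondecreasing,
$$V\le\Phi(p/k)\le c^*\frac{h+k\rho^*}{h+p}\le c^*+\frac{c^*}{h+p}.$$
It remains to note that $c^*\ge h/(h+k\rho^*)\ge h/(2(h+p))$.

Part iii) follows from ii) and Lemma \ref{basic}.

For $\lambda=1$, condition \eqref{large} always holds and $E_1(\rho)=(2\rho-1)_+$. So $\rho^*=1/2$ and $c^*=2/(2+\kappa)$, which proves iv).
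\end{proof}

The next result describes how the minimizing duty cycle depends on the composition of the team. It is the staircase of \cite{Aubry,BB}, expressed in terms of $\kappa$.

\begin{proposition}\label{staircase}
Let $\lambda\in(0,1)$. The minimizer $\rho^*=\rho^*(\kappa)$ is unique, and it is a continuous nonincreasing map of $(0,\infty)$ onto $(0,1/2]$. It takes each rational value in $(0,1/2]$ on an interval of positive length. These intervals cover $(0,\infty)$ up to a set of measure zero.
\end{proposition}

\begin{proof}
Let $\sigma$ be the measure obtained by placing a mass $\lambda^3n\beta^{n-2}$ at $r/n$ for all integers $1\le r<n$. Then $E_\lambda(\rho)=\int(\rho-\xi)_+\,d\sigma(\xi)$. So the subdifferential of $E_\lambda$ at $\rho\in(0,1)$ is
$$I_\rho:=\big[\sigma((0,\rho)),\ \sigma((0,\rho])\big].$$
The measure $\sigma$ has total mass $2$, is symmetric about $1/2$, and consists of positive atoms at all the rationals of $(0,1)$. Hence the sets $I_\rho$ partition $(0,2)$ in increasing order, and $1$ is interior to $I_{1/2}$. Those with rational $\rho$ have positive lengths, which sum to $2$.

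For $u\in(0,1)$ let $\Gamma(u):=\max_{\rho\in[0,1]}(u\rho-E_\lambda(\rho))$. This function is nondecreasing and $1$-Lipschitz, and $0<\Gamma(u)\le u$. By \eqref{cl}, $u=c_\lambda(\kappa)$ if and only if $\kappa=(1-u)/\Gamma(u)$. In that case $\rho$ minimizes $\Phi$ if and only if $u\in I_\rho$. The map $u\mapsto(1-u)/\Gamma(u)$ is a decreasing, locally Lipschitz bijection of $(0,1)$ onto $(0,\infty)$. It sends nondegenerate intervals to nondegenerate intervals, and null sets to null sets. This proves all the claims except continuity, which holds because $\rho^*$ is monotone and its range is an interval.
\end{proof}

Each of these intervals contains a rational $\kappa$, and $h$ and $k$ can be scaled together until $k\rho^*$ is an integer. So, for each $\lambda\in(0,1)$, {\em every} rational duty cycle in $(0,1/2]$ gives the exact worst case for some team. By Proposition \ref{rota}, part i), no rota with a different duty cycle does so for that team.

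\begin{example}
Let $\lambda=1/2$, $h=1$ and $k=40$. By \eqref{unit}, $\Phi(1/5)=13/93$. This number belongs to $I_{1/5}=[111/961,\,191/961]$, so $\rho^*=1/5$. Condition \eqref{large} holds for $N\ge613$. For all these team sizes $V=13/93\approx0.140$, and the value is attained by five shifts of eight experts. Forty stubborn agents, whatever their skills and prejudices, cannot hold any learner below $\cst(40)\approx0.270$.
\end{example}

\begin{remark}
Zero displays are not essential. If the resting agents display a small $\varepsilon>0$, the construction in Proposition \ref{rota}, part ii), still works, at a level that tends to $\phi$ as $\varepsilon\to0$. Also, the lower bounds use only the perception coefficient of one agent with the smallest limit. If the regular agents have different coefficients $\lambda_i>0$, the bounds hold with $\lambda$ equal to the coefficient of that agent.
\end{remark}

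\section{Asymptotic expertise when appraisal precedes learning}

In \eqref{y}, today's displays are weighted by appraisals formed up to yesterday. Suppose instead that each regular agent first updates its appraisals by \eqref{m}, and then learns according to
\begin{equation}\label{ynew}
y_i(t+1)=y_i(t)+\ell_i\big(\bm_i(t+1)^\top\by(t)-y_i(t)\big)_+ .
\end{equation}
This requires no additional information, and the limits $\bar y_i$ exist as before. With this change, the worst case over arbitrary displays equals the worst case over stubborn agents.

\begin{theorem}\label{repair}
Under Assumptions 1 and 2, the best possible guarantee for the model \eqref{m}, \eqref{ynew} equals $\cst(k/h)$, for every $N,h,k$ and $\lambda$.
\end{theorem}

\begin{proof}
The equilibrium of Proposition \ref{stubborn} is also an equilibrium of the new model, so only the lower bound needs proof.

Choose $i\in\mathcal R$ with $\bar y_i=c$. As in \eqref{stop},
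\begin{equation}\label{stop2}
\limsup_{t\to\infty}\bm_i(t+1)^\top(\by(t)-c{\bf 1})\le0.
\end{equation}
Let $W(t)$ be the entry of $\bm_i(t)$ corresponding to one fixed expert. For $t\ge1$ we have $\lambda/N\le W(t)\le1$, and the entry of any other expert differs from $W(t)$ by at most $\beta^t$. Let $\br(t)\in\mathbb R^k$ consist of the irregular entries of $\bm_i(t)$, divided by $W(t)$. The contribution of the learners to \eqref{stop2} is at least $-o(1)$. Dividing by $W(t+1)$, we obtain
\begin{equation}\label{r1}
h(1-c)+\br(t+1)^\top(\bx(t)-c{\bf 1})\le o(1).
\end{equation}

By \eqref{m}, $\br(t+1)=(1-\gamma_t)\br(t)+\gamma_t\bx(t)$, where
$$\gamma_t:=\frac{\lambda}{\|\by(t)\|_1W(t+1)}\in[\lambda/N,1].$$
Consequently,
\begin{align*}
&\br(t+1)^\top\big(\bx(t)-\br(t+1)\big)\\
&\qquad=\frac{1-\gamma_t}{\gamma_t}\,\br(t+1)^\top\big(\br(t+1)-\br(t)\big)\\
&\qquad\ge\frac{1-\gamma_t}{2\gamma_t}\big(\|\br(t+1)\|_2^2-\|\br(t)\|_2^2\big).
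\end{align*}
The increments of a nonnegative sequence have a nonnegative upper limit, and the factor in front is nonnegative and bounded. So the last expression is at least $-o(1)$ along a subsequence. Along it, \eqref{r1} gives
$$h(1-c)\le\br(t+1)^\top\big(c{\bf 1}-\br(t+1)\big)+o(1).$$
The inner product is at most $kc^2/4$, and hence $c\ge\cst(\kappa)$.
\end{proof}

\section{Conclusions}

The full learning proved in \cite{DPV} degrades at two different rates. Against stubborn agents the sharp guarantee is $2/(1+\sqrt{1+k/h})$. Against agents who vary their performance it is of order $(h/k)\ln(k/h)$ for fixed $\lambda<1$, and of order $h/k$ for $\lambda=1$, as $k/h\to\infty$. Updating appraisals before learning removes the gap between the two cases.

The exact value for the original model was obtained when \eqref{large} holds and $k\rho^*$ is an integer. In the other cases we have only the bounds of Theorem \ref{main}. In particular, we do not know whether $V\ge c_\lambda(k/h)$ remains true for teams that violate \eqref{large}.

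\appendix

\section*{Technical Lemmas}

\begin{lemma}\label{pairs}
If $\xi_1,\dots,\xi_n\in[0,1]$, then $\sum_{i<j}\xi_i\xi_j\ge b(\sum_i\xi_i)$.
\end{lemma}

\begin{proof}
Let $U$ be a sum of independent Bernoulli variables with means $\xi_i$. The left-hand side is the expectation of $U(U-1)/2=b(U)$. Apply Jensen's inequality.
\end{proof}

\begin{lemma}\label{ratios}
If $0<B\le S(s)\le B+k$ for all $s\ge0$, then for all integers $d,T\ge1$
$$\sum_{s=0}^{T-1}\Big(\frac{S(s+d)}{S(s)}-1\Big)\ge-d\ln(1+k/B).$$
\end{lemma}

\begin{proof}
Since $u-1\ge\ln u$, the sum is at least
$$\sum_{s=0}^{T-1}\ln\frac{S(s+d)}{S(s)}=\sum_{i=0}^{d-1}\ln\frac{S(T+i)}{S(i)}.$$
Each term on the right is at least $-\ln(1+k/B)$.
\end{proof}

\begin{lemma}\label{basic}
Let $\lambda\in(0,1]$ and $\kappa>0$.
\begin{itemize}
\item[i)] $\Phi$ is continuous, $0<\Phi\le1$, and all its minimizers lie in $(0,1)$.
\item[ii)] $c_\lambda(\kappa)<\cst(\kappa)$.
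\item[iii)] For fixed $\lambda<1$, $\kappa\,c_\lambda(\kappa)=\ln\kappa/|\ln\beta|+O(1)$ as $\kappa\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Lemma \ref{pairs} gives $b(n\rho)\le\binom n2\rho^2$. Equality holds at $\rho\in\{0,1\}$, and the inequality is strict for $n=2$ and $\rho\in(0,1)$. Since $\lambda^3\sum_{n\ge2}\binom n2\beta^{n-2}=1$, the series \eqref{E} converges uniformly, $\Phi(0)=\Phi(1)=1$, and
$$0<\Phi(\rho)<\frac{1+\kappa\rho^2}{1+\kappa\rho}<1,\qquad 0<\rho<1.$$
This proves i). At $\rho=\cst/2$ the middle fraction equals $\cst$, which proves ii).

For iii), set $\tau:=|\ln\beta|$ and $g_0:=(\ln\kappa)/\tau$. With $q=\lceil g_0\rceil$ we have $\kappa R(q)=O(1)$, so \eqref{unit} gives $\kappa c_\lambda(\kappa)\le g_0+O(1)$.

Conversely, write $\rho=1/g$ and keep only the term $n=\lceil g\rceil+1$ in \eqref{E}. Since $b(n\rho)\ge n\rho-1\ge\rho$ and $n-2\le g$, we get $E_\lambda(\rho)\ge\lambda^3\rho\beta^g$. Hence
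$$\Phi(\rho)\ge\frac{g+\kappa\lambda^3\beta^g}{g+\kappa}.$$
For $g\ge g_0$ this is at least $g_0/(g_0+\kappa)$. For $g<g_0$ the denominator is at most $g_0+\kappa$, and the numerator is at least its minimum over all real $g$, namely $(1+\ln(\kappa\lambda^3\tau))/\tau=g_0+O(1)$. As $g_0^2/\kappa\to0$, in both cases $\kappa\Phi(\rho)\ge g_0-O(1)$.
\end{proof}

\end{document}
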